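# Exponential Concentration for Mutual Information Estimation on an Unknown Support

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax exponent for estimating the mutual information between $X\in\mathbb R^m$ and $Y\in\mathbb R^k$, $m\ge k$, when the joint density is $\beta$-smooth and bounded away from zero on an unknown set with $\gamma$-smooth boundary. For all $\beta,\gamma\ge1$ the risk is of order
$$n^{-1/2}+n^{-4\beta/(4\beta+m+k)}+n^{-\gamma/(\gamma+m-1)},$$
up to logarithms in the last term. That term comes from the marginals, and is present even for uniform distributions. Exponential concentration at the parametric rate is attainable if $\beta\ge(m+k)/4$ and $\gamma>m-1$, and impossible if $\beta<(m+k)/4$ or $\gamma<m-1$. As an application, we give guarantees for forest selection without knowledge of the supports.

## 1 Introduction

We study the estimation of the Shannon mutual information
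$$I(X;Y)=H(X)+H(Y)-H(X,Y)$$
from $n$ independent copies of $Z=(X,Y)\in\mathbb R^m\times\mathbb R^k$. Throughout, $m\ge k\ge1$ and $D=m+k$.

For smooth positive densities on a known domain, entropy has minimax rate $n^{-1/2}+n^{-4\beta/(4\beta+D)}$; see [4, 12, 14], and [11] for mutual information. Liu, Lafferty and Wasserman [15] proved an exponential inequality at the parametric rate on the unit square. They reflect the data across its sides, and assume that $\beta=2$ and that the gradient vanishes on the boundary. Singh and Póczos [18] extended the method to cubes. Densities that decay smoothly to zero are treated in [3, 9].

The closest work on unknown supports is that of Moon, Sricharan, Greenewald and Hero [16, 17]. Their ensemble estimators reach the parametric rate without locating the boundary, under an expansion condition on boundary integrals which they verify for a cube. The mutual information result [17] also requires the support to be a product set, with smooth marginal densities bounded away from zero. A constraint linking $X$ and $Y$ violates these requirements, even for the uniform distribution on a disc.

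In this paper we ask when, for a class $\Sigma$ of densities with unknown supports, some estimator satisfies
$$\sup_{p\in\Sigma}\mathbb P\big(|\widehat I-I(p)|>\epsilon\big)\le2\exp(-cn\epsilon^2)\qquad\text{for all }n\text{ and }\epsilon>0.\tag{1.1}$$
Smoothness of the density is not enough: there is also a threshold at boundary smoothness $m-1$. For example, let $Z$ be uniform on an unknown body in $\mathbb R^4\times\mathbb R$ with $\gamma=2$. Its entropy is a log volume and can be estimated at rate $n^{-2/3}$ [1]. We show that the best rate for its mutual information is $n^{-2/5}$, up to logarithms.

Section 2 gives the assumptions, the estimator and the results. Section 3 contains the proofs. Section 4 treats forests, and Section 5 lists what remains open.

## 2 Estimator and Main Result

Let $C^s(L)$ be the functions on $\mathbb R^D$ whose derivatives of order less than $s$ are bounded by $L$, the highest being $(s+1-\lceil s\rceil)$-Hölder with constant $L$. Fix $\beta>0$ and $\gamma\ge1$.

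**Assumption 2.1 (Density assumption).** The density is $p=f1_S$, where $f\in C^\beta(L)$ and $0<\kappa_1\le f\le\kappa_2$.

**Assumption 2.2 (Boundary assumption).** The support is $S=\{F\ge0\}\subset[0,1]^D$, where $F\in C^\gamma(L)$ is $L$-Lipschitz. For each $z$ with $|F(z)|\le r$, there is a unit vector $\xi$ along which $F$ increases at rate at least one throughout the ball $B(z,r)$.

This describes domains with $C^\gamma$ boundary, or Lipschitz domains if $\gamma=1$. Call the resulting class $\Sigma(\beta,\gamma)$. The functions $f,F$ and the directions $\xi$ are unknown. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $D,\beta,\gamma,L,r,\kappa_1,\kappa_2$.

The estimator uses the following quantities:
$$\rho=n^{-1/2}\vee n^{-\frac{4\beta}{4\beta+D}},\qquad \varepsilon_n=\Big(\frac{\log n}n\Big)^{\frac\beta{2\beta+D}},\qquad \eta\asymp\Big(\frac{\log n}n\Big)^{\frac\gamma{\gamma+D-1}},$$
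$$h_1\asymp n^{-1/D},\qquad h_3\asymp(n\rho)^{-2/D},\qquad h_2\asymp\sqrt{h_1h_3},$$
$$\nu=\frac{m-1}\gamma,\qquad \nu'=\nu\vee\Big(1-\frac{1-\nu}{2D}\Big),\qquad\delta=n^{-\frac1{1+\nu'}},\qquad\zeta=(\delta+\varepsilon_n^4)\log^3n .$$
We take $\eta$ and $h_1\ge h_2\ge h_3$ dyadic. Split the sample into seven equal parts, one for each of Steps 1–3 and four for Step 4. Since this affects only constants, we write $n$ for the size of a part and $\mathbb P_n$ for the average over it.

**Step 1 (Support).** Construct an inner estimate $G$ of $S$ as in Lemma 3.2.

**Step 2 (Density).** For dyadic $t$, let $\Pi_t(z,z')$ be the kernel of the following operator. Take the dyadic cube of side $t$ in $G$ nearest to $z$, project in $L^2$ of that cube onto polynomials of degree less than $\beta$, and evaluate at $z$. With $t\asymp\varepsilon_n^{1/\beta}$, choose $\widehat f\in C^\beta(L)$, with values in $[\kappa_1,\kappa_2]$, to minimize $\sup_{z\in G}|\widehat f(z)-\mathbb P_n\Pi_t(z,\cdot)|$ up to $\varepsilon_n$.

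**Step 3 (Marginal).** Put $g(x)=\int\widehat f1_G\,dy$. Let $\mathcal Q$ be the finite family of Lemma 3.4, let $\widehat q_0\in\mathcal Q$ maximize
$$\mathcal L_n(q')=\int(g\log q'-q')\,dx+\mathbb P_n\big[1_{G^c}(Z)\log q'(X)\big],$$
and set $\widehat q=\widehat q_0+\zeta$. Integrals are over unit cubes unless stated otherwise.

**Step 4 (Bias correction).** Define
$$V_t(z)=\mathbb P_n\Pi_t(z,\cdot)-\Pi_t\widehat f(z),\qquad\widehat u_i(x)=\frac1{\widehat q(x)}\int V_{h_i}1_G\,dy,$$
and the polynomials
$$\Psi_1=u_3-\tfrac12u_2^2-u_1(u_3-u_2),\qquad\Psi_0=-\tfrac12u_3^2+\tfrac13u_2^3+\tfrac12u_1(u_3^2-u_2^2).$$
Form $\widehat\Psi_0,\widehat\Psi_1$ by substituting $\widehat u_i$ for $u_i$, computing the factors of each monomial from different parts. Using the last part, set
$$-\widehat H(X)=\mathbb P_n\big[\log\widehat q+1+\widehat\Psi_1\big]-\int\widehat q\,\big(1+\widehat\Psi_1-\widehat\Psi_0\big).\tag{2.1}$$
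Define $\widehat H(Y)$ symmetrically. For $-\widehat H(X,Y)$, use (2.1) with $\widehat q=\widehat f$ and $\widehat u_i=V_{h_i}/\widehat f$, restrict both terms to $G$, and add
$$\mathbb P_n\big[1_{G^c}\big(\log\widehat f+V_{h_3\vee\eta}/\widehat f\,\big)\big].\tag{2.2}$$
This gives $\widetilde I=\widehat H(X)+\widehat H(Y)-\widehat H(X,Y)$. We set $\widetilde I=0$ if a step is undefined. The final estimator $\widehat I$ combines medians of copies of $\widetilde I$, as described in Section 3.4.

Our main result is stated in terms of
$$R(n)=n^{-1/2}+n^{-\frac{4\beta}{4\beta+D}}+n^{-\frac\gamma{\gamma+m-1}}\log^4(en).$$

**Theorem 2.1 (Upper bound).** *Suppose that $\beta\ge1$, or $\gamma\ge2$, or $D\le3$. For all integers $1\le j\le n$,*
$$\sup_{p\in\Sigma(\beta,\gamma)}\mathbb P\big(|\widehat I-I(p)|>CR(n/j)\big)\le3e^{-j/2}.$$
*In particular, $\sup_p\mathbb E|\widehat I-I(p)|\lesssim R(n)$.*

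**Theorem 2.2 (Lower bound).** *Let $L,\kappa_2$ be large enough and $r,\kappa_1$ small enough, depending on $D,\beta,\gamma$. For large $n$, every estimator $T$ satisfies*
$$\sup_{p\in\Sigma(\beta,\gamma)}\mathbb E|T-I(p)|\gtrsim n^{-1/2}+n^{-\frac{4\beta}{4\beta+D}}+\frac{n^{-\frac\gamma{\gamma+m-1}}}{\log^2n}.$$
*For $m\ge2$, the last term is a lower bound already over the uniform distributions in $\Sigma(\beta,\gamma)$.*

**Corollary 2.1.** *If $\beta\ge D/4$ and $\gamma>m-1$, then $\widehat I$ satisfies (1.1). If $\beta<D/4$ or $\gamma<m-1$, with constants as in Theorem 2.2, no estimator does.*

*Proof.* In the first case $\beta\ge1$ or $D\le3$, and $R(n)\asymp n^{-1/2}$. Both $I$ and $\widehat I$ lie in $[0,\log\kappa_2]$, so only bounded $\epsilon$ matter. Taking $j=\lfloor cn\epsilon^2\rfloor$ gives a bound $Ce^{-c'n\epsilon^2}$, and decreasing $c'$ reduces the prefactor to 2. Conversely, (1.1) implies risk $O(n^{-1/2})$, which Theorem 2.2 excludes in the second case. □

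**Remark 2.1.** For scalar $X$ and $Y$, (1.1) holds on every unknown Lipschitz support as soon as $\beta\ge1/2$. In general, $n^{-\gamma/(\gamma+m-1)}$ is the rate for estimating a $C^\gamma$ *set* in $\mathbb R^m$ [13], and $\gamma>m-1$ is the condition for such sets to form a Donsker class [8].

**Remark 2.2.** Several ingredients are borrowed. Extrapolation from the interior to the boundary appears in [19]. The cubic correction follows the approach of [12, 20], and likelihood maximization over a code follows [2]. The family $\mathcal Q$ is built by Maurey's sampling method at many scales, as in the theory of convex hulls [5]. The new ingredient there is Lemma 3.1(c), which makes the method work in Hellinger distance for marginals that are neither smooth nor bounded below.

## 3 Theoretical Analysis

Let $\varphi(t)=t\log t-t+1$. For nonnegative functions write
$$K(q,q')=\int q'\varphi(q/q'),\qquad\mathsf h^2(q,q')=\int(\sqrt q-\sqrt{q'})^2.$$
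Since $\varphi(t)\le C(1+\log_+t)(\sqrt t-1)^2$, we have
$$K(q,q')\lesssim\mathsf h^2(q,q')\log n\qquad\text{whenever }q\le Cn\,q'.\tag{3.1}$$
Let $q$ be the density of $X$, and put $v=f-\widehat f$. We decompose
$$q=\widetilde q+\Delta,\qquad \widetilde q=g+\int f1_{S\setminus G}\,dy,\qquad\Delta=\int v1_G\,dy.$$
The first part contains the unknown boundary, and Step 3 estimates it. The second is a small relative perturbation, whose effect Step 4 removes. Until Section 3.4 we assume that $n$ is large. Approximate minimizers are taken from fixed countable dense subsets, so that all choices are measurable.

### 3.1 Analyzing the Support

Let $a(x)=|\{y:(x,y)\in S\}|$ be the volume of the fiber over $x$.

**Lemma 3.1.** *Under Assumption 2.2, the following hold.*

*(a) For $\tau>0$ and $\ell\le\sqrt D$, $\ |\{|F|\le\tau\}\cap B(z,\ell)|\le C\tau\ell^{D-1}$.*

*(b) Let $t\le c$. Within distance $Ct$ of any $z\in S$ there is a ball of radius $t$ on which $F\ge t$. For $z\notin S$ there is one on which $F\le-t$. If $|F(z)|\le t$, then $F$ has a zero within distance $t$ of $z$.*

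*(c) For $\tau>0$ and $0<\delta\le1$,*
$$\iint\frac{1\{0\le F\le\tau\}}{a(x)+\delta}\,dx\,dy\le C\tau\log(1+1/\delta).$$

*Proof.* For (a) we may assume $\tau\le r$ and, by covering, $\ell\le r/2$. If the set is nonempty, it lies in one of the balls of Assumption 2.2, where each line parallel to $\xi$ meets it in length at most $2\tau$. For (b), move from $z$ along $\pm\xi$ if $|F(z)|\le r$, and stay at $z$ otherwise.

For (c), cover $S$ by a bounded number of balls $B(z_i,r_0)$ with $z_i\in S$ and $r_0$ a small constant. If $F(z_i)>r$, put $o_i=z_i$ and $T_i=B(z_i,r_0)$, on which $F\ge r/2$. Otherwise put $o_i=z_i+r\xi/2$, and let $T_i$ be the union of the segments from $S\cap B(z_i,r_0)$ to $o_i$. These segments have length at least $r/4$ and direction within $1/(2L)$ of $\xi$, so $F$ increases along them at rate at least $1/2$.

In both cases $T_i\subset S$ is star-shaped about $o_i$, and $F\ge ur/8$ on $T_i^-=o_i+(1-u)(T_i-o_i)$. Take $u=9\tau/r$. We may assume $u<1$, since the integral in (c) is at most one. Then $\{0\le F\le\tau\}\subset\bigcup_i(T_i\setminus T_i^-)$.

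Let $a_i\ge a_i^-$ be the fiber volumes of $T_i$ and $T_i^-$, and put $\Lambda(s)=\log(1+s/\delta)$. Since $a\ge a_i$ and $\Lambda$ is concave, the integral is at most
$$\sum_i\int\frac{a_i-a_i^-}{a_i+\delta}\le\sum_i\int\big[\Lambda(a_i)-\Lambda(a_i^-)\big].$$
Scaling and concavity give
$$\int\Lambda(a_i^-)=(1-u)^m\int\Lambda\big((1-u)^ka_i\big)\ge(1-u)^D\int\Lambda(a_i).$$
Hence each summand is at most $Du\log(1+1/\delta)$. □

**Lemma 3.2.** *There is an estimator $G$, a union of dyadic cubes of side $\eta$, such that $\{F\ge C\eta\}\subset G\subset S$ with probability tending to one uniformly over $\Sigma(\beta,\gamma)$.*

*Proof.* We use the $\varepsilon$-net theorem [10]: for a fixed VC class, with probability tending to one, every member of probability at least $C\log n/n$ contains a sample point. Work on this event for the class of intersections of a ball with a sublevel set of a polynomial of degree less than $\gamma$.

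If $\gamma=1$, choose the constant in $\eta$ so that every ball of radius $\eta$ in $S$ contains a sample point. Keep a cube if every ball of radius $\eta$ within distance $C'\eta$ of it contains a sample point. For large $C'$, Lemma 3.1(b) gives $G\subset S$. The Lipschitz bound on $F$ gives the other inclusion.

Now let $\gamma>1$ and $\ell=\eta^{1/\gamma}$, so that $\eta=o(\ell)$ and $\eta\ell^{D-1}\asymp\log n/n$. For the center $z$ of each cube, write $B=B(z,\ell)$. Among functions satisfying Assumption 2.2 that are nonnegative at the sample points in $B$, choose $F_z$ to minimize the volume of $S_z\cap B$ up to $1/n$, where $S_z=\{F_z\ge0\}$.

The Taylor polynomial $P$ of $F_z$ at $z$ satisfies $|P-F_z|\le C\eta$ on $B$. Thus $\{P<-C\eta\}\cap B$ contains no sample point, and its intersection with $S$ has volume $O(\eta\ell^{D-1})$. Lemma 3.1(a) gives the same bound for $\{-2C\eta\le F_z<0\}\cap B$. These two sets cover $(S\setminus S_z)\cap B$. By minimality,
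$$|(S\triangle S_z)\cap B|\le C\eta\ell^{D-1}.\tag{3.2}$$

We claim that, for a large constant $A$, $|F_z|\le A\eta$ at every zero $z_0$ of $F$ in $B(z,\ell/2)$. By the implicit function theorem, $\{F=0\}\cap B(z,3\ell/4)$ contains a graph in direction $\xi$ through $z_0$, over a disc of radius $c\ell$, with bounded $C^\gamma$ norm. On this graph $F_z$ is within $C\eta$ of its Taylor polynomial in the disc coordinates. By compactness, a polynomial of bounded degree has modulus at least $c$ times its central modulus on half of a disc.

So if $|F_z(z_0)|>A\eta$, then $|F_z|\ge cA\eta$ over half of the disc. Through each such point of the graph passes a segment of length $c'A\eta$, parallel to $\xi$, on which $F_z$ keeps its sign while $F$ changes sign at the midpoint. This contradicts (3.2) for large $A$. The claim also holds with $F$ and $F_z$ interchanged.

Call a closed cube *clear* if its center satisfies $|F_z(z)|>(A+L\sqrt D)\eta$. By the claim, $F$ has no zero on a clear cube. By Lemma 3.1(b) and the interchanged claim, $|F|<C\eta$ on every other cube. Let $G$ consist of those connected components of the union of clear cubes that contain a sample point. Then $G\subset S$. Any point of $\{F\ge C\eta\}$ is joined within that set to a ball of constant radius, by moving along $\xi$ if necessary. That ball contains a sample point, so the point lies in $G$. □

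We condition on this event. Then $|S\setminus G|\lesssim\eta$. Let $t\le c$ be dyadic, and let $z\in G$; if $t\ge\eta$, allow any $z\in S$. The cube defining $\Pi_t(z,\cdot)$ is within $Ct$ of $z$. This is immediate for $t<\eta$, and follows from Lemma 3.1(b) otherwise. Hence
$$|\Pi_t(z,z')|\le Ct^{-D}1\{|z-z'|\le Ct\},\qquad\Pi_tp=\Pi_tf,$$
and $\Pi_t$ reproduces functions in $C^\beta(2L)$ up to $Ct^\beta$.

For $t\asymp\varepsilon_n^{1/\beta}$, apply Bernstein's inequality to the $O(t^{-D})$ fitted coefficients. With probability tending to one, $\sup_G|\mathbb P_n\Pi_t-f|\lesssim\varepsilon_n$, and so $\sup_G|v|\lesssim\varepsilon_n$. Since $|v|\le|\Pi_tv|+Ct^\beta$ on $S$,
$$\sup_S|v|\lesssim\varepsilon_n.\tag{3.3}$$
We condition on this too. On the ranges of $z$ just described,
$$|\mathbb EV_t-v|\lesssim t^\beta,\qquad\mathbb EV_t^2\lesssim1+\frac1{nt^D},\qquad\operatorname{Var}\int\psi V_t\lesssim\frac1n\int\psi^2,\tag{3.4}$$
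where the last bound follows from the kernel bound and Young's inequality.

### 3.2 Analyzing the Bias Correction

Put $N_i=1+1/(nh_i^D)$. The choice of bandwidths gives
$$h_1^\beta\lesssim\varepsilon_n,\qquad h_3^{2\beta}+h_1^\beta h_2^{2\beta}+\varepsilon_n^4\log^4n\lesssim\rho,\qquad N_1\asymp1,\quad N_2^2\asymp N_3\asymp n\rho^2.\tag{3.5}$$
Indeed, $h_3^{2\beta}\lesssim\rho$ follows from $\rho\ge n^{-4\beta/(4\beta+D)}$. Also $h_1^\beta h_2^{2\beta}\asymp h_1^{2\beta}h_3^\beta\lesssim\varepsilon_n^2\sqrt\rho$, and $\varepsilon_n^4$ is smaller than $\rho$ by a power of $n$.

**Lemma 3.3.** *Let $\widehat q>0$ be fixed, with $g\le\widehat q\le C$ and $\int q^2/\widehat q\le C$. Then*
$$\mathbb E|\widehat H(X)-H(X)|\lesssim\rho+K(\widetilde q,\widehat q).$$
*Moreover,*
$$\mathbb E|\widehat H(X,Y)-H(X,Y)|\lesssim\rho+\eta\big(\varepsilon_n^2+h_3^\beta+\eta^\beta\big).\tag{3.6}$$

*Proof.* We first bound the bias. Put $s=\widetilde q/\widehat q-1$, $u=\Delta/\widehat q$ and $u_i=\mathbb E\widehat u_i$. Since $\int1_G\,dy\le\widehat q/\kappa_1$, (3.3) and (3.4) give $|u|\lesssim\varepsilon_n$ and $|u_i-u|\lesssim h_i^\beta$. We have
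$$\int q\log q=\int(q\log\widehat q+q-\widehat q)+\int\widehat q\,\varphi(1+s+u).$$
By independence, the mean of (2.1) is the same expression with $\varphi(1+s+u)$ replaced by $(s+u)\Psi_1+\Psi_0$. It therefore suffices to show that, pointwise,
$$|\varphi(1+s+u)-(s+u)\Psi_1-\Psi_0|\lesssim\varphi(1+s)+\rho.\tag{3.7}$$
If $|s|>1/2$, then $\varphi(1+s)\gtrsim1+|s|$, and each term on the left is $O(\varphi(1+s))$. If $|s|\le1/2$, then $\varphi(1+s)\asymp s^2$, and Taylor's theorem gives
$$\varphi(1+s+u)=\tfrac12u^2-\tfrac16u^3+su+O(s^2+u^4).$$
Direct expansion gives
$$u\Psi_1+\Psi_0=\tfrac12u^2-\tfrac16u^3-\tfrac12(1-u_1)(u-u_3)^2+\tfrac12(u_2-u_1)(u-u_2)^2+\tfrac16(u-u_2)^3.$$
The last three terms are $O(\rho)$ by (3.5). Finally, $|s(\Psi_1-u)|\lesssim|s|(h_3^\beta+\varepsilon_n^2)\lesssim s^2+\rho$. This proves (3.7).

Next we bound the variance. Since $\int q\log^2\widehat q\lesssim\int q\,\widehat q^{\,-1/2}\le C$, the term $\mathbb P_n\log\widehat q$ has variance $O(1/n)$. By (3.4), $\mathbb E\widehat u_i(x)^2\lesssim N_i$, and for $w\in\{q,\widehat q\}$,
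$$\operatorname{Var}\int w\psi\,\widehat u_i\lesssim\frac1n\int\frac{w^2}{\widehat q}\,\psi^2,\qquad\text{where }\int\frac{w^2}{\widehat q}\le C.$$
For each monomial in (2.1), reveal its factors in order of decreasing bandwidth, and then the averaging sample if there is one. Each increment of the resulting Doob martingale has variance at most $C/n$ times the product of the $N_i$ over the factors *previously* revealed. These products are bounded by $N_1N_3$ or $N_2^2$. The variance is thus $O(\rho^2)$.

For the joint entropy, the same argument applies on $G$, with $q=f$, $\widehat q=\widehat f$ and $s=0$. On $S\setminus G$ we have $\log f=\log\widehat f+v/\widehat f+O(\varepsilon_n^2)$. Hence (2.2) estimates $\int_{S\setminus G}f\log f$ with bias $O\big(\eta(\varepsilon_n^2+(h_3\vee\eta)^\beta)\big)$. Its variance is $O(N_3/n)$ by the same martingale argument. □

For $\beta\ge D/2$, the bound (3.6) is $O(n^{-1/2})$ for every $\gamma\ge1$. So enough smoothness of $f$ always restores the parametric rate for the joint entropy, while by Theorem 2.2 it cannot do so for the mutual information when $\gamma<m-1$.

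### 3.3 Analyzing the Marginals

Describing $S$ to accuracy $\delta$ takes about $\delta^{-(D-1)/\gamma}$ bits. The next lemma describes its marginal by a few random slices, whose boundaries have dimension only $m-1$.

**Lemma 3.4.** *There is a family $\mathcal Q$, depending only on $\widehat f$ and $G$, of functions with $g+\delta\le q'\le\kappa_2+\delta$, such that*
$$\log|\mathcal Q|\lesssim n\delta\log^2n,\qquad\min_{q'\in\mathcal Q}\mathsf h^2(\widetilde q,q')\lesssim(\delta+\varepsilon_n^4)\log^2n.$$

*Proof.* Since $D\le2m$ and $\gamma\ge1$, we have $2\gamma/(\gamma+D-1)\ge1/(1+\nu)\ge1/(1+\nu')$. Hence
$$\eta^2\lesssim\delta\log n.\tag{3.8}$$
Put $q^\circ=\int\widehat f1_S\,dy$, so that $q^\circ\ge\kappa_1a$. Marginalization does not increase $\mathsf h$, so $\mathsf h^2(\widetilde q,q^\circ)\lesssim\eta\varepsilon_n^2\le\eta^2+\varepsilon_n^4$. It is therefore enough to approximate $q^\circ$.

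*Approximating the slices.* Take a dyadic $\tau_0\asymp\delta^{1/(2D)}$, and put $\tau_j=2^{-j}\tau_0$ for $j\le J$, where $\tau_J\asymp\delta$. Let $A_0$ be the union of the dyadic cubes of side $\tau_0$ contained in $S$. It is described by $O(\delta^{-1/2})$ bits.

For $j\ge1$, divide $[0,1]^m$ into cubes of side $\ell_j\asymp\tau_j^{1/\gamma}$, with a small enough constant. For each $y$ and each cube, take the Taylor polynomial of $F(\cdot,y)$, round its coefficients to $O(\log n)$ bits, and subtract $\tau_j/2$. This yields $F_j$ with $F-\tau_j\le F_j\le F$. Let $A_j=\{F_j\ge0\}$. For every $j\ge0$,
$$\{F>C\tau_j\}\subset A_j\subset S.\tag{3.9}$$

Given $y$, call a closed cube *full* if $F(\cdot,y)\ge\tau_j$ on it, *empty* if $F(\cdot,y)<0$ on it, and *mixed* otherwise. List the cubes so that consecutive ones share a face. A full cube cannot be next to an empty one. The slice of $A_j$ at $y$ is thus determined by the positions and polynomials of the mixed cubes, together with one bit for each run of other cubes.

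On a mixed cube $|F|\le C\ell_j$. By Lemma 3.1(a), the number of mixed cubes, averaged over $y\in[0,1]^k$, is at most $C\ell_j^{1-m}\asymp\tau_j^{-\nu}$. A uniformly random slice therefore has expected description length $O(\tau_j^{-\nu}\log n)$.

*Sampling the slices.* Round $y$ to a point $\bar y$ with $O(\log n)$ bits, finely enough that $\bar y$ determines the slice of $A_0$ and $|\widehat f(x,\bar y)-\widehat f(x,y)|\le\delta$. Put $e_j(x,y)=\widehat f(x,\bar y)1_{A_j}(x,y)$ and $M_j=\lceil\tau_j/\delta\rceil$. With independent uniform points $Y_{ji}\in[0,1]^k$, define
$$q^*(x)=\int e_0(x,y)\,dy+\sum_{j=1}^J\frac1{M_j}\sum_{i=1}^{M_j}(e_j-e_{j-1})(x,Y_{ji}).$$
Its mean is $\int e_J\,dy$. By (3.9),
$$|e_j-e_{j-1}|\le\kappa_21\{0\le F\le C\tau_j\},\qquad|e_J-\widehat f1_S|\le\delta+\kappa_21\{0\le F\le C\tau_J\}.$$
Applying Lemma 3.1(c) to the squared bias and to each variance gives
$$\mathbb E\int\frac{(q^*-q^\circ)^2}{q^\circ+\delta}\lesssim\delta+\tau_J\log n+\sum_{j=1}^J\frac{\tau_j\log n}{M_j}\lesssim\delta\log^2n.$$
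Given $\widehat f$, the expected description length of $q^*$ is at most a constant times
$$\delta^{-1/2}+\frac{\log n}\delta\sum_{j=1}^J\tau_j^{1-\nu}\lesssim\delta^{-\nu'}\log^2n=n\delta\log^2n.$$
Here we used $\tau_j\gtrsim\delta$ if $\nu\ge1$, and $\tau_j\le\tau_0$ if $\nu<1$. By Markov's inequality, some realization satisfies both bounds up to a factor of three.

Let $\mathcal Q$ consist of all functions with a description of this length, clipped to $[g,\kappa_2]$ and increased by $\delta$. Clipping does not increase $|q^*-q^\circ|$, because $g\le q^\circ\le\kappa_2$. For the clipped function,
$$\mathsf h^2(q^\circ,q^*+\delta)\le2\delta+2\int\frac{(q^*-q^\circ)^2}{q^\circ+\delta}\lesssim\delta\log^2n.\qquad\square$$

**Lemma 3.5.** *With probability at least $0.98$, $K(\widetilde q,\widehat q)\lesssim\zeta\log n$ and $\int q^2/\widehat q\le C$.*

*Proof.* Put $W(q')=n\{\mathcal L_n(q')-\mathcal L_n(\widetilde q)\}$. On the event $\{Z\notin G\}$, $X$ has subdensity $\widetilde q-g$. Therefore $\mathbb EW(q')=-nK(\widetilde q,q')$. Using $\log t\le t-1$ for both parts of $\mathcal L_n$,
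$$\mathbb Ee^{W(q')/2}\le\exp\Big(n\int\big[\sqrt{q'\widetilde q}-\widetilde q-\tfrac12(q'-\widetilde q)\big]\Big)=e^{-n\mathsf h^2(\widetilde q,q')/2}.$$
So with probability at least $0.99$, every $q'\in\mathcal Q$ satisfies
$$W(q')\le-n\mathsf h^2(\widetilde q,q')+2\log(100|\mathcal Q|).$$

By Lemma 3.4 and (3.1), some $q''\in\mathcal Q$ has $K(\widetilde q,q'')\lesssim\zeta$. The exponential bound gives $\mathbb EW(q'')_+\le2$, and hence $\mathbb EW(q'')_-\lesssim n\zeta$. Thus $W(\widehat q_0)\ge W(q'')\ge-Cn\zeta$ with probability at least $0.99$. On both events $\mathsf h^2(\widetilde q,\widehat q_0)\lesssim\zeta$, and so $\mathsf h^2(\widetilde q,\widehat q)\lesssim\zeta$. The first claim follows from (3.1).

For the second, note that $q\le2\widetilde q$ by (3.3). The region $\{\widetilde q\le4\widehat q\}$ therefore contributes $O(1)$. Elsewhere $\widetilde q\le4(\sqrt{\widetilde q}-\sqrt{\widehat q})^2$ and $\widetilde q/\widehat q\le\kappa_2/\zeta$, so the contribution is $O(\mathsf h^2(\widetilde q,\widehat q)/\zeta)=O(1)$. □

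Since $k\le m$, both lemmas also hold for $Y$.

### 3.4 Proof of Theorem 2.1

By Lemmas 3.3 and 3.5, (3.5), (3.8) and Markov's inequality, with probability at least $0.9$,
$$|\widetilde I-I|\lesssim\rho+\delta\log^4n+\eta^{1+\beta}.$$
If $\gamma\le m-1$, then $\delta=n^{-\gamma/(\gamma+m-1)}$. Otherwise $\nu'<1$, and $\delta\log^4n=o(n^{-1/2})$.

If $\beta\ge1$, the last term is covered by (3.8). If $\beta<1$, it is $o(\rho)$, because its exponent $(1+\beta)\gamma/(\gamma+D-1)$ exceeds $4\beta/(4\beta+D)$. For $\gamma\ge2$ this follows from $4\beta^2+2\beta+D(1-\beta)>0$, and for $D\le3$ from $4\beta^2+(4-3D)\beta+D>0$. Hence $|\widetilde I-I|\le CR(n)$ with probability at least $0.9$. After clipping to $[0,\log\kappa_2]$, which contains $I$, this holds for every $n$.

We now use the interval intersection device of [7]. For $1\le j\le n$, split the sample into $j$ blocks of size $\lfloor n/j\rfloor$. Let $\mathcal J_j$ be the closed interval of radius $CR(n/j)$ about the median of the $j$ copies of $\widetilde I$. Then
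$$\mathbb P(I\notin\mathcal J_j)\le\mathbb P\big(\mathrm{Bin}(j,0.1)\ge j/2\big)\le0.6^j.$$
Take the least $j_0$ for which $[0,\log\kappa_2]\cap\bigcap_{i\ge j_0}\mathcal J_i$ is nonempty, and let $\widehat I$ be the midpoint of this set. If $I\in\mathcal J_i$ for all $i\ge j$, then $j_0\le j$, and both $I$ and $\widehat I$ lie in $\mathcal J_j$. This fails with probability at most $\sum_{i\ge j}0.6^i\le3e^{-j/2}$. Summing over $j$, with $R(n/j)\le jR(n)$ and the error bounded, gives the bound in expectation. □

### 3.5 Proof of Theorem 2.2

Fix a $C^\infty$ convex body $S_0\subset(0,1)^D$ that lies in $\{x_1\le3/4\}$ and contains $[1/2,3/4]\times[1/3,2/3]^{D-1}$. Write $x=(3/4+t,x')$. The condition on the constants ensures that $\Sigma(\beta,\gamma)$ contains two families. The first consists of small $C^\beta$ perturbations of the uniform density $p_0$ on $S_0$. The second consists of the uniform densities on
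$$S=S_0\cup\{0<t\le\Gamma(x',y)\},$$
where $\Gamma\ge0$ is supported in $[1/3,2/3]^{D-1}$ and has small $C^\gamma$ norm.

**The first two terms.** We use the standard construction [4]. Let $\psi_0$ be a product of $D$ smooth, compactly supported, nonzero functions with integral zero. Put
$$p_\sigma=p_0\Big(1+\alpha\sum_j\sigma_j\psi_0\big((z-z_j)/h\big)\Big),\qquad\sigma_j=\pm1,$$
with $\asymp h^{-D}$ disjoint bumps inside $S_0$. The marginals are those of $p_0$, so $I(p_\sigma)-I(p_0)=K(p_\sigma,p_0)\asymp\alpha^2$. The uniform mixture of the $p_\sigma^{\otimes n}$ has $\chi^2$ divergence at most $\exp(Cn^2\alpha^4h^D)-1$ from $p_0^{\otimes n}$. With $\alpha=ch^\beta$ and $h=n^{-2/(4\beta+D)}$, Le Cam's method gives the second term. A single fixed bump, with amplitudes $\alpha_0>0$ and $\alpha_0+cn^{-1/2}$, gives the first. For $m=1$ the third term is smaller than the first, so let $m\ge2$.

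**The priors.** We attach to the flat face of $S_0$ ridges that are narrow in $x$ and long in $y$, and switch pieces of them on at random. Put $\ell=n^{-1/(\gamma+m-1)}$ and $J=\lceil\log n\rceil$.

The best uniform approximation of $\theta\log\theta$ on $[0,1]$ by polynomials of degree $J$ has error of order $J^{-2}$. By duality, there are probability measures $\mu_0,\mu_1$ on $[0,1]$ whose first $J$ moments agree and for which
$$\Big|\int\theta\log\theta\,d(\mu_0-\mu_1)\Big|\ge cJ^{-2};\tag{3.10}$$
see [21] for both facts.

Let $\psi_1,\dots,\psi_N$, with $N\asymp\ell^{1-m}$, be translates of a fixed smooth nonnegative bump rescaled to width $\ell$, with disjoint supports in $[1/3,2/3]^{m-1}$. Cut $\mathcal Y=[1/3,2/3]^k$ into $B=\lceil\ell^{-1/2}\rceil$ equal slabs. Let $\chi_i$ be a smooth $[0,1]$-valued function supported in slab $i$, equal to one at distance more than $\ell$ from the slab's boundary, with derivatives of order $s$ bounded by $C_s\ell^{-s}$.

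For $\mu\in\{\mu_0,\mu_1\}$, draw $\theta_1,\dots,\theta_N$ independently from $\mu$, and then independent $\omega_{ji}\sim\mathrm{Bernoulli}(\theta_j)$. Set
$$\Gamma(x',y)=c\,\ell^\gamma\sum_{j,i}\omega_{ji}\psi_j(x')\chi_i(y).$$
Its $C^\gamma$ norm is small when $c$ is. Ridge $j$ lies over $T_j=\{x:0<t\le c\ell^\gamma\psi_j(x')\}$, where $|T_j|\asymp1/n$ and $N|T_j|\asymp\ell^\gamma$.

**The data do not distinguish the priors.** Observe a Poisson process of intensity $2n/|S_0|$ on $S$. With probability tending to one it supplies $n$ independent uniform points, so it suffices to treat this experiment.

Generate the process with all $\omega_{ji}=1$, and then delete the points in the pieces with $\omega_{ji}=0$. Before deletion, each ridge holds a Poisson number of points with bounded mean. The probability that some ridge holds more than $J$ points is at most $NC^J/J!\to0$. Otherwise the deletions involve at most $J$ of the $\omega_{ji}$ for each $j$. The joint law of these variables depends only on the first $J$ moments of $\mu$. So the total variation distance between the two mixtures tends to zero.

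**The mutual information distinguishes them.** If $a(x)$ and $b(y)$ are the fiber volumes of $S$ over $x$ and $y$, then
$$I=\log|S|-\frac1{|S|}\Big(\int a\log a+\int b\log b\Big).$$
The variables $|S|$ and $b(y)$ have the same means under both priors, and standard deviations $O(\sqrt N/n)=O(\ell^\gamma N^{-1/2})$. Moreover, $b(y)$ is random only for $y\in\mathcal Y$, where it is bounded below. Replacing $|S|$ and $b$ by their means thus changes $I$ by $O_P(\ell^\gamma N^{-1/2})$.

The function $a$ is deterministic off $\bigcup_jT_j$. The body $S_0$ has no points over $T_j$, so for $x\in T_j$,
$$a(x)=\frac{|\mathcal Y|}B\sum_i\omega_{ji}+O(B\ell),\qquad\mathbb E\big|a(x)-|\mathcal Y|\theta_j\big|\lesssim\ell^{1/4}.$$
Since $s\log s$ is $\frac12$-Hölder on $[0,1]$, Markov's and Chebyshev's inequalities give
$$\sum_j\int_{T_j}a\log a=N|T_1||\mathcal Y|\int\big(\theta\log\theta+\theta\log|\mathcal Y|\big)\,d\mu+O_P\big(\ell^\gamma(\ell^{1/8}+N^{-1/2})\big).$$
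All the error terms are $o_P(\ell^\gamma/J^2)$. By (3.10), $I$ concentrates under the two priors around values at least $c\ell^\gamma/J^2$ apart. An estimator with risk below a small multiple of this gap would distinguish the two mixtures, which is impossible. Since $\ell^\gamma=n^{-\gamma/(\gamma+m-1)}$, the theorem follows. □

## 4 Application to Forest Estimation

Let $X_1,\dots,X_d$ be scalar variables whose bivariate densities all lie in $\Sigma(\beta,1)$, with $\beta\ge1/2$. Each pair may have its own unknown support. This includes the setting of [15], and also allows hard constraints between variables.

Give a forest $T$ the weight $w(T)=\sum_{(i,j)\in T}I(X_i;X_j)$. Up to an additive constant, this is the expected log-likelihood of the best density that is Markov to $T$. Let $T^*$ maximize $w$ among forests with $s$ edges. Let $\widehat T$ be the output of $s$ steps of the Chow–Liu algorithm [6] with the weights $\widehat I(X_i;X_j)$.

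**Theorem 4.1 (Graph Recovery).** *For $0<\alpha<1$, let $\lambda=C\sqrt{\log(d/\alpha)/n}$. With probability at least $1-\alpha$, we have $w(T^*)-w(\widehat T)\le2s\lambda$. On the same event, $\widehat T=T^*$ if every other forest with $s$ edges has weight less than $w(T^*)-2\lambda$.*

*Proof.* By Corollary 2.1 and the union bound, all estimated weights are within $\lambda$ of the truth. The first claim follows because $\widehat T$ maximizes the estimated weight.

Forests with $s$ edges are the bases of a matroid. So if $\widehat T\ne T^*$, there are $e\in T^*\setminus\widehat T$ and $e'\in\widehat T\setminus T^*$ that can be exchanged in both forests. Optimality of $\widehat T$ gives $\widehat I(e')\ge\widehat I(e)$. Hence $T^*-e+e'$ has weight at least $w(T^*)-2\lambda$, a contradiction. □

## 5 Discussions and Conclusions

On an unknown support, estimating mutual information can be polynomially harder than estimating joint entropy. The lower bound shows why. Where the boundary runs parallel to the $y$ directions, a very small displacement changes the conditional law of $Y$ by a constant amount. The upper bound shows that, up to logarithms, no other feature of the boundary costs more.

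Some questions remain. Our bounds on the third term differ by a power of $\log n$, so we do not decide whether (1.1) holds at $\gamma=m-1$. Theorem 2.1 omits the case in which $\beta<1$, $\gamma<2$ and $D\ge4$ hold together. Finally, the estimator uses the constants of the class and searches a very large family $\mathcal Q$. It would be useful to attain the same rate adaptively and in polynomial time.
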